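# A Log-Log Price for Feedback-Free Population Schedules in the NSGA-II

Claude

*Autonomous unpublished manuscript*

## Abstract

Doerr, Krejca, and Wietheger showed that the NSGA-II becomes much faster when its population grows on a fixed timetable. Their parameter-less version runs many timetables concurrently and loses a logarithmic factor. We determine how much of this loss is necessary. We consider the mutation-only NSGA-II with the current crowding distance, fair or uniform parent selection, and no archive. We allow any number of runs whose population sizes rise and fall without regard to observed objective values. Our benchmarks are the parity-encoded OneMinMax problems on $n$ bits, with $m\ge\log^9 n$ blocks of $r$ bits each.

The best schedule for one such problem needs $\Theta(\frac nr\log m)$ function evaluations. We prove that the budget needed to serve a set of these problems is at least proportional to the hypervolume of the points $(n/r,\log m)$. This is tight if all of them satisfy $m^2\le n/r$. Consequently, every such strategy is slower than the tuned schedule by a factor of $\Omega(\log\log n)$ on some problem. We also give a parameter-less algorithm that loses only $O(\log\log n)$ on all of them. On the ordinary OneMinMax benchmark it needs $O(n\log n\log\log n)$ evaluations, whereas we show that the earlier parameter-less algorithm needs $\Omega(n\log^3 n)$.

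## 1 Introduction

A multi-objective evolutionary algorithm (MOEA) that is to return the whole Pareto front must end with a population at least as large as that front. In the NSGA-II [Deb et al., 2002], the cost of an iteration is proportional to the population size. Keeping the final size throughout the run is therefore expensive. On the OneMinMax benchmark (OMM), a static size $N=\Theta(n)$ with $N\ge4(n+1)$ leads to $\Theta(n^2\log n)$ function evaluations [Zheng and Doerr, 2023; Doerr and Qu, 2023].

Doerr, Krejca, and Wietheger [2025] removed most of this cost. Their *dynamic NSGA-II* begins with four individuals and doubles this number every $\tau$ evaluations, up to a cap $N_{\max}$. With suitable parameters it solves OMM in $O(n\log^2n)$ evaluations, and in $O(n\log n)$ if the first phase is prolonged. To avoid choosing $\tau$, they run one copy of the algorithm for each power of two. The guarantees then become $O(n\log^3n)$ and, if $N_{\max}$ is still chosen well, $O(n\log^2n)$.

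All of these algorithms are *feedback-free*: their population sizes are fixed before any objective value is seen. It has been open how close a feedback-free algorithm can come to the schedule tuned for the problem at hand. Lower bounds for static populations do not answer this. A schedule may grow, shrink, and restart, and one stretch of it might serve many problems at once.

**Our contribution.** We answer this question for the mutation-only NSGA-II of Section 4 on a family $\mathrm{OMM}_{m,r}$ that contains OMM. The family varies the two quantities that a schedule has to match. These are the front size $m+1$, where we assume $m\ge\log^9n$, and the time scale $\theta=n/r$ of mutation.

Our main result is a lower bound for all feedback-free strategies. Associate with each problem the rectangle $[0,\theta]\times[0,\log m]$. A strategy that solves every problem of a set within a common budget, even with probability only slightly above $n^{-2}$, needs a budget proportional to the area of the union of their rectangles (Theorem 2). If $m^2\le\theta$ for all problems of the set, a single run achieves this (Theorem 6).

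This yields $\Theta(\log\log n)$ problems, each solvable in $O(n)$ evaluations, such that every strategy needs $\Omega(n\log\log n)$ evaluations on one of them (Corollary 3). Hence the overhead cannot be made constant. It can be made doubly logarithmic. Our *harmonic NSGA-II* has no parameter related to the population size, and it is within a factor of $O(\log\log n)$ of the best strategy on every problem of the family (Theorem 7).

As a by-product, we show that three of the above guarantees for OMM are tight (Theorem 5). Table 1 collects the bounds.

| Algorithm | Problem | Upper bound | Lower bound |
|---|---|---|---|
| dynamic, best parameters | OMM | $O(n\log^2n)$ † | $\Omega(n\log^2n)$ |
| concurrent | OMM | $O(n\log^3n)$ † | $\Omega(n\log^3n)$ |
| concurrent, longer initial phase, $n+4\le N_{\max}=O(n)$ | OMM | $O(n\log^2n)$ † | $\Omega(n\log^2n)$ |
| harmonic | OMM | $O(n\log n\log\log n)$ | $\Omega(n\log n)$ ‡ |
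| best strategy for one problem | each problem of Corollary 3 | $O(n)$ | $\Omega(n)$ |
| best common strategy | worst problem of Corollary 3 | $O(n\log\log n)$ | $\Omega(n\log\log n)$ |

*Table 1: Function evaluations until the Pareto front is covered, in the setting of Section 4. Bounds marked † are due to Doerr et al. [2025]. The bound marked ‡ already follows from Lehre and Witt [2012].*

## 2 Related Work

Apart from Doerr et al. [2025], the closest work is that of Doerr and Qu [2023], who proved the first lower bounds for the NSGA-II. They estimate the expected number of individuals per objective value through the survival probability of individuals with crowding distance zero. We use this idea as well. Their populations are static and large enough never to lose a Pareto optimum, and their estimates concern the ends of the front. We need estimates at every point of the front, for populations that may be small and may change size in every iteration. We obtain them with exponential weights, a standard device of drift analysis [Hajek, 1982].

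Other recent MOEAs do use feedback. Opris [2026] ties the population size of the NSGA-II to the number of non-dominated objective values and proves a speed-up on his CLIMB benchmark. Doerr, Krejca, and Weeks [2026] adapt the subproblems of the MOEA/D. Bian et al. [2024] solve OMM in $O(n\log n)$ evaluations with an archive and one-point crossover. Our lower bounds do not cover these algorithms.

Running several population sizes concurrently goes back to Harik and Lobo [1999]. For restarts of general Las Vegas algorithms, a logarithmic overhead is necessary and sufficient [Luby et al., 1993]. That lower bound may choose the runtime distribution freely, whereas ours has to follow from the dynamics of one concrete algorithm.

Our benchmarks use the parity encoding of Poli and Galván-López [2007]. For $r=1$ they are problems of unknown solution length [Cathabard et al., 2011]. For these, iterated logarithms also arise in the choice of mutation rates [Doerr et al., 2019].

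## 3 Preliminaries

We write $[a..b]$ for the integers from $a$ to $b$, $[b]$ for $[1..b]$, and $\log$ for the binary logarithm. The string length $n$ is sufficiently large throughout, and all hidden constants are absolute.

### The Parity-Encoded OneMinMax Benchmark

Let $m,r\in\mathbb N$ with $mr\le n$. Divide the first $mr$ bits of $x\in\{0,1\}^n$ into $m$ blocks of length $r$. The *value* $g(x)$ is the number of blocks with an odd number of ones. We maximize
$$\mathrm{OMM}_{m,r}(x)=(m-g(x),\,g(x)).$$
The case $m=n$, $r=1$ is OMM [Giel and Lehre, 2010]. Every individual is Pareto-optimal, so a population *covers* the Pareto front exactly if it contains all values in $[0..m]$.

An *instance* is such a problem with $m\ge\log^9n$. Its *time scale* is $\theta=n/r\ge m$.

Bit-wise mutation with rate $1/n$ changes the parities of the blocks independently, each with the same probability $p$. Comparing with the events that exactly one bit, or at least one bit, of a block flips gives
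$$\frac1{e\theta}\le p\le\frac1\theta\le\frac1m.$$
Given $b$ blocks, the probability that one of them and no other block changes parity is therefore
$$bp(1-p)^{m-1}\ge\frac{b}{e^2\theta}\ge\frac{2b}{15\theta}.\tag{1}$$

### Empty Intervals

Suppose a population contains the values $0$ and $m$. Following Zheng and Doerr [2025], its $j$-th *empty interval*, for $j\in[m]$, is $[v..v']$, where $v<j-\frac12<v'$ are consecutive values of the population. Its length is $v'-v$. The front is covered if all empty intervals have length one.

## 4 The NSGA-II with a Schedule

A *schedule* is a finite or infinite sequence of integers $N_0,N_1,\ldots\ge4$ with $N_{t+1}\le2N_t$. A *run* of the schedule starts with a population $P_0$ of $N_0$ uniformly random individuals. Iteration $t$ costs $N_t$ evaluations and has two steps.

**Offspring.** The run creates $N_t$ offspring by bit-wise mutation. Either every member of $P_t$ is a parent once (*fair* selection), or the parents are drawn independently and uniformly from $P_t$ (*uniform* selection). In both cases a member is a parent once in expectation, and at least once with probability at least $\frac12$. Let $R_t$ consist of $P_t$ and the offspring.

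**Survival.** No individual strictly dominates another, so $P_{t+1}$ is determined by the current crowding distance [Zheng and Doerr, 2025]. The population $R_t$ is sorted once for each objective, with ties in any order. A list contributes $\infty$ to the crowding distance of its first and last members. To any other member it contributes the difference between the objective values of its two neighbors, divided by the range of the list, where $0/0=0$. Until $N_{t+1}$ individuals remain, a uniformly random individual of smallest crowding distance is deleted from both lists and the distances are updated.

**Strategies and runtime.** A (feedback-free) *strategy* is a collection of schedules, run independently, whose initializations and iterations are interleaved in a fixed order. It may depend on $n$ and on the set of instances it is meant for. A *randomized strategy* draws a strategy at random in advance. The *runtime* is the total number of evaluations until the population of one run covers the front. All algorithms of Doerr et al. [2025], with the offspring generation above, are strategies.

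Call an individual of $R_t$ *marked* if it is the first or last one of its value in one of the two lists. The following facts are essentially due to Zheng and Doerr [2023; 2025]. All proofs are in the appendix.

**Lemma 1.** *Let $Z$ be the number of marked individuals in $R_t$.*

*(a) Each value in $R_t$ has between one and four marked individuals. If $Z\le N_{t+1}$, the survivors are the marked individuals and a uniformly random set of $N_{t+1}-Z$ unmarked ones. Otherwise, all survivors are marked.*

*(b) If a value of $R_t$ is lost, then $P_{t+1}$ has at least $N_{t+1}/4$ distinct values. If $N_{t+1}\ge4(m+1)$, no value is lost.*

*(c) The smallest and largest values survive. If $v<v'$ are consecutive values in $P_{t+1}$ but not in $R_t$, then $v'-v\le8m/N_{t+1}$.*

## 5 A Lower Bound for All Strategies

For a non-empty set $\mathcal I$ of instances, let
$$\mathrm{HV}(\mathcal I)=\operatorname{area}\Bigl(\bigcup_{\mathrm{OMM}_{m,r}\in\mathcal I}[0,n/r]\times[0,\log m]\Bigr).$$
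This is the hypervolume of the points $(\theta,\log m)$ with the origin as reference point.

**Theorem 2.** *There is a constant $c>0$ with the following property. Suppose that a strategy has, on each instance in $\mathcal I$, runtime at most $B$ with probability greater than $n^{-2}$. Then $B\ge c\cdot\mathrm{HV}(\mathcal I)$.*

For one instance, the bound is $\Omega(\theta\log m)$. For instances whose values of $\log m$ differ by factors of four or more, these costs add up. Up to a constant factor, no strategy is then better than running the tuned schedules one after another. Rectangles of equal area give the following example.

**Corollary 3.** *Let $\mathcal H$ consist of the instances $\mathrm{OMM}_{2^r,r}$ for which $r$ is a power of four and $\log^9n\le2^r\le n^{1/3}$. Each of them is solved by some strategy in expected runtime $O(n)$. For every randomized strategy, there is an instance in $\mathcal H$ on which the runtime is $\Omega(n\log\log n)$ with probability at least $\frac12$.*

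Theorem 2 rests on a bound for how fast a population can approach a missing value. For $z\in[0..m]$, let $d_t^z=\min_{x\in P_t}|g(x)-z|$.

**Lemma 4.** *Consider a strategy of total cost at most $n^2$ on an instance. With probability at least $1-n^{-2}$, every run has the following properties. First, $d_0^m\ge m/4$. Second, let $s\le t$ and $D\in[m]$ be such that $N_u\ge4D$ for all $u\in[s+1..t]$, and let $W=\sum_{u=s}^{t-1}N_u$. Then*
$$d_t^z\ge d_s^z-\frac{50mW}{\theta D}-12D\log n\qquad\text{for all }z\in[0..m],\tag{2}$$
$$d_t^m\ge d_s^m\Bigl(1-\frac{50W}{\theta D}\Bigr)-12D\log n.\tag{3}$$

The difficulty is that the value nearest to $z$ may have many copies and so receive many mutations. However, once there are $D$ distinct values, the marked individuals of the other values keep displacing these copies. In effect, only an $O(1/D)$ share of the mutations then works toward $z$, however the population size varies above $4D$.

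A population of size about $D$ misses a stretch of $\Omega(m/D)$ values. For $D\le m^{1/4}$, by (2), crossing it at this size costs $\Omega(\theta)$ evaluations, and larger sizes cost more. Summing over $\Omega(\log m)$ scales gives the bound for one instance. To add the bounds of several instances, we show that the iterations needed by a large instance are nearly useless for a much smaller one.

**Lower bounds for the dynamic NSGA-II.** The dynamic NSGA-II starts with size four. A *phase* ends with the iteration in which its cost reaches $\tau$, and the size is then doubled, up to $N_{\max}$. In the variant with longer initial phase, the budget of the first phase is $\lceil\log(N_{\max}/4)\rceil\tau$. The concurrent scheme has one run for each $\tau=2^j$. It always executes the next phase of a run whose total cost after that phase is smallest.

**Theorem 5.** *On OMM, with offspring generation and survival as in Section 4, each of the following holds with probability at least $1-n^{-2}$.*

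*(a) For any $\tau$ and $N_{\max}$, the dynamic NSGA-II has runtime $\Omega(n\log^2n)$.*

*(b) For any $N_{\max}$, its concurrent version has runtime $\Omega(n\log^3n)$.*

*(c) For $N_{\max}$ polynomial in $n$, the concurrent version with longer initial phase has runtime $\Omega(n\log^2n)$.*

Thus a sharper analysis cannot improve the corresponding guarantees in Table 1. A different schedule is needed.

## 6 Matching the Lower Bound

The *doubling schedule* with budgets $w_2,\ldots,w_L$ has phases $i=2,\ldots,L$. Phase $i$ consists of $\lceil w_i/2^i\rceil$ iterations with $N_t=2^i$, and the final population has size $2^L$. The total cost is at most $\sum_iw_i+2^{L+1}$.

**Theorem 6.** *Suppose that $\mathcal I$ is a single instance, or that all its instances satisfy $m^2\le\theta$. Then some doubling schedule of cost $O(\mathrm{HV}(\mathcal I))$ covers the front of each $\mathrm{OMM}_{m,r}\in\mathcal I$ with probability $1-O(1/m)$.*

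For a single instance, this is essentially the longer initial phase of Doerr et al. [2025]. Together with Theorem 2 and restarts, it shows that the best expected runtime on an instance is $\Theta(\theta\log m)$.

**Choosing the budgets without parameters.** The instances that can be solved with budget about $b$ lie below the hyperbola $\theta\log m=b$. This suggests giving phase $i$ a budget of about $b/i$. We add a mirrored term, which pays for the last missing values when $m$ is close to $\theta$.

> **Algorithm 1: The harmonic NSGA-II.**
> For $b=16,32,64,\ldots$ do:
> 1. Set $L=\lfloor\log(b/\log b)\rfloor$.
> 2. Set $w_i=\dfrac b{i-1}+\dfrac b{L+1-i}$ for $i\in[2..L]$.
> 3. Run the doubling schedule with these budgets from a new random population.

**Theorem 7.** *On every instance, the harmonic NSGA-II has runtime $O(\theta\log m\cdot\log\log n)$, both in expectation and with probability $1-O(1/m)$. On OMM, this is $O(n\log n\log\log n)$.*

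By Corollary 3, no strategy achieves a factor of $o(\log\log n)$ on the whole family, even if it knows $n$. The schedule of Algorithm 1 does not use $n$.

Both theorems follow from one sufficient condition.

**Lemma 8.** *There is a constant $C$ with the following property. Consider an instance and a doubling schedule. Let $i_0=\lceil\log(16m)\rceil$, and let $i_1\in[i_0..L]$ satisfy $2^{i_1}\le32\sqrt{\theta m}$. Suppose that*
$$w_2\ge C\theta\log m,\qquad w_i\ge C\theta\ \text{ for }i\in[2..i_1],\qquad\sum_{i=i_0}^{i_1}w_i\ge C\theta\log m.$$
*Then the front is covered by the end of phase $i_1$ with probability $1-O(1/m)$.*

As in Doerr et al. [2025], the first phase finds the extreme values and the next phases halve the empty intervals. The last step needs a new argument. A schedule that does not know $m$ cannot wait at a size of $\Theta(m)$, so it has to make use of much larger sizes. The next lemma shows that this wastes only a constant factor up to sizes of order $\sqrt{\theta m}$, because a new value gains copies quickly enough.

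**Lemma 9.** *Let $16m\le N\le32\sqrt{\theta m}$ and $\kappa=\lceil1500\theta/N\rceil$, and suppose $N_t=\cdots=N_{t+\kappa}=N$. Let $v\le m/2$ and $v'=v+1$, or let $v\ge m/2$ and $v'=v-1$. If $P_t$ contains the value $v$, then $P_{t+\kappa}$ contains $v'$ with probability at least $\frac12$, regardless of the past.*

## 7 Conclusion

On parity-encoded OneMinMax with $m\ge\log^9n$, the best feedback-free control of the population size of the mutation-only NSGA-II loses a factor of $\Theta(\log\log n)$ against tuned schedules. The logarithmic overhead of concurrent doubling can thus be reduced on this family, but it cannot be removed.

Our proofs use that no individual is dominated, so they do not cover OneJumpZeroJump or LOTZ. Extending Lemma 4 to such problems is a natural next step. We also leave open the exact budget for sets that contain instances with $m^2>\theta$.

## A Mathematical Tools

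We use two Chernoff bounds [Doerr, 2020] and a consequence of Theorem 4 of Hoeffding [1963].

- **(T1)** A $\mathrm{Bin}(m,\frac12)$ variable exceeds $3m/4$ with probability at most $e^{-m/8}$.
- **(T2)** Suppose each of $k$ trials succeeds with probability at least $q$, conditional on the past. Then fewer than $kq/2$ succeed with probability at most $e^{-kq/8}$.
- **(T3)** Draw $k$ balls without replacement from an urn in which a fraction $q$ is red, and let $X$ count the red balls drawn. Then $E[(1-\eta)^X]\le(1-q\eta)^k$ for all $\eta\in[0,1)$.

### A.1 Proof of Lemma 1

(a) The bounds on the number of marks are immediate. As long as all marked individuals are present, they have positive crowding distance and the unmarked ones have crowding distance zero. Hence the unmarked individuals are deleted first, in uniformly random order.

(b) By (a), a value can be lost only if $Z>N_{t+1}$. In this case at most four individuals per value survive. Moreover, $Z\le4(m+1)$ always holds.

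(c) At each deletion, at least $N_{t+1}+1\ge5$ individuals are present, and at most four have infinite crowding distance. The last copy of an extreme value is among these four, so it is never deleted.

The finite crowding distances sum to at most four. The deleted individual thus has crowding distance at most $4/(N_{t+1}-3)\le16/N_{t+1}$. The last individual deleted with a value strictly between $v$ and $v'$ has crowding distance at least $2(v'-v)/m$. The claim follows. ∎

## B Lower Bounds

### B.1 Proof of Lemma 4

A mutation flips at least $k$ bits with probability at most $1/k!$. Together with (T1), this shows that with probability $1-n^{-\omega(1)}$, no mutation flips more than $\log n$ bits and no initial value exceeds $3m/4$. Call this event $\mathcal E$. We do not condition on it.

Fix a run and $s,t,D$ as in the lemma. Also fix integers $z$ and $a$ such that either $a=m$ and $z\in[0..m]$, or $z=m$ and $a\in[D..m]$. Write $d_u=d_u^z$. We show that the probability that $\mathcal E$ holds and
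$$\min\{a,d_t\}\ge\min\{a,d_s\}-\frac{50paW}D-12D\log n\tag{4}$$
fails is at most $n^{-10}$.

This suffices. There are at most $n^4$ choices of the run and the times, $n$ choices of $D$, and $3n$ choices of $(z,a)$, so a union bound applies. Since $p\le1/\theta$, the case $a=m$ gives (2). The case $z=m$, $a=d_s^m$ gives (3) if $d_s^m\ge D$, and (3) is trivial otherwise.

**Fewer than $D$ values.** Let $s'$ be the first time in $[s..t]$ at which the population has at least $D$ distinct values, and let $s'=t$ if there is none. By Lemma 1(b), no value is lost in iterations $s,\ldots,s'-2$. Each of these iterations that decreases $d_u$ thus increases the number of values, which stays below $D$. Hence at most $D$ of the iterations $s,\ldots,s'-1$ decrease $d_u$. On $\mathcal E$, this gives
$$d_{s'}\ge d_s-D\log n.\tag{5}$$

**At least $D$ values.** Condition on the run up to the stopping time $s'$, and assume $s'<t$. By Lemma 1(b), each of $P_{s'},\ldots,P_t$ has at least $D$ values.

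Give $x$ the weight $h(x)=2^{-|g(x)-z|}$. Let $S_u$ and $S'_u$ be the total weights of $P_u$ and $R_u$. Let $H_u$ be the maximum of $2^{-a}$, the weights in $P_{s'}$, and the weights of all offspring of iterations $s',\ldots,u-1$. Then
$$H_{s'}=2^{-\min\{a,d_{s'}\}}\qquad\text{and}\qquad H_t\ge2^{-\min\{a,d_t\}}.$$

Consider a parent $x$ with $\delta=|g(x)-z|$. Let $b$ be the number of blocks whose parity change moves $g(x)$ toward $z$. By the choice of $(z,a)$, we have $b\le\max\{a,\delta\}$. If $J$ of these blocks change, the offspring $y$ satisfies $h(y)\le2^Jh(x)$. Since $pb\le1$ and $(\delta-a)2^{-\delta}\le2^{-a}$,
$$E[\max\{0,h(y)-h(x)\}]\le\bigl((1+p)^b-1\bigr)h(x)\le2pb\,h(x)\le2p\bigl(a\,h(x)+2^{-a}\bigr).$$
Let $G_u$ be the sum of these gains over the offspring of iteration $u$. Every individual is a parent once in expectation, so
$$E[G_u]\le2p\bigl(aE[S_u]+N_uE[H_u]\bigr),\qquad H_{u+1}\le H_u+G_u,\qquad E[S'_u]\le2E[S_u]+E[G_u].\tag{6}$$

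Next consider survival. At most eight marked individuals have any given distance from $z$. Their total weight $A_u$ is thus at most $16H_{u+1}$. There are at least $D$ marked individuals, and $N_{u+1}\le2N_u$. By Lemma 1(a), an unmarked individual therefore survives with probability at most
$$\sigma_u=\frac{N_{u+1}-D}{2N_u-D}\in[0,1].$$
This number is deterministic because the schedule is feedback-free. Hence
$$E[S_{u+1}]\le E[A_u+\sigma_u(S'_u-A_u)]\le\sigma_uE[S'_u]+16(1-\sigma_u)E[H_{u+1}].\tag{7}$$

Let $\gamma_u=34paN_u/D$, $\Lambda_{s'}=DH_{s'}$, and $\Lambda_{u+1}=(1+\gamma_u)\Lambda_u$. We claim that for all $u\in[s'..t]$,
$$E[H_u]\le\Lambda_u\qquad\text{and}\qquad E[S_u]\le\frac{16N_u}D\Lambda_u.$$
For $u=s'$, this follows from $S_{s'}\le N_{s'}H_{s'}$. Assume it for $u$. Since $a\ge D$, (6) gives $E[G_u]\le\gamma_u\Lambda_u$, and so $E[H_{u+1}]\le\Lambda_{u+1}$. Since $N_u\ge D$, it also gives $E[S'_u]\le32N_u\Lambda_{u+1}/D$. Now (7) yields
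$$E[S_{u+1}]\le\frac{16\Lambda_{u+1}}D\bigl(2\sigma_uN_u+(1-\sigma_u)D\bigr)=\frac{16N_{u+1}}D\Lambda_{u+1},$$
which proves the claim.

By Markov's inequality, with probability at least $1-n^{-10}$,
$$H_t\le n^{10}DH_{s'}\exp(34paW/D).$$
Taking logarithms and using $34\log e<50$ and $D\le n$, we obtain
$$\min\{a,d_t\}\ge\min\{a,d_{s'}\}-\frac{50paW}D-11\log n.$$
Together with (5), this proves (4). ∎

### B.2 Proof of Theorem 2

Since $\mathrm{HV}(\mathcal I)\le n\log n$, we may assume $B\le n^2$. Truncate the strategy to the initializations and iterations completed within $B$ evaluations.

**Separating the instances.** Put an instance into class $q$ if $4^{q-1}<\log m\le4^q$. From each non-empty class, pick an instance with largest $\theta$. The rectangles of this class cover an area of at most $4\theta\log m$, where $\theta$ and $m$ belong to the picked instance. Keep the even or the odd classes, whichever have the larger sum of $\theta\log m$. This leaves at most $\log n$ instances, and $\mathrm{HV}(\mathcal I)\le8\sum\theta\log m$.

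Discard those with $\theta\le B/\log^2n$, which contribute at most $B$ to the sum. Number the others $1,\ldots,k$ by increasing $m$. They satisfy
$$m_{i+1}\ge m_i^4\qquad\text{and}\qquad B<\theta_i\log^2n.$$
It remains to show that $\sum_i\theta_i\log m_i=O(B)$. Let $\ell_i=\lfloor\frac18\log m_i\rfloor$, and note that $\ell_{i+1}\ge4\ell_i$.

**Assigning iterations to instances.** On instance $i$, the strategy succeeds with probability greater than $n^{-2}$. Hence there is an outcome in which the conclusions of Lemma 4 hold and a population $P_T$ of some run covers the front. Fix this outcome, this run, and $T$.

For $j\ge0$, let $t_j$ be the last time $t\le T$ with $N_t<4\cdot2^j$, and let $t_j=0$ if there is none. These times are non-decreasing in $j$. Let $I_i$ be the set of iterations $t_{\ell_i},\ldots,T-1$ of this run. Every $u\in I_i$ satisfies $N_{u+1}\ge4\cdot2^{\ell_i}$.

All $I_i$ are sets of iterations of the same strategy, and the population sizes of an iteration depend on neither the instance nor the outcome. Let $U_i=\bigcup_{i'>i}I_{i'}$. The sets $I_i\setminus U_i$ are pairwise disjoint, so their costs sum to at most $B$. The theorem thus follows once we show
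$$\sum_{u\in I_i\setminus U_i}N_u\ge\frac{\theta_i\ell_i}{6400}.\tag{8}$$

**Proof of (8).** We drop the index $i$. Define the *level* $\lambda(u)$ of $u\in I$ as follows. If $u\in U$, let $\lambda(u)=4\ell$. Otherwise, let $\lambda(u)$ be the largest $j\le4\ell$ with $t_j\le u$. In both cases,
$$N_{u+1}\ge4\cdot2^{\lambda(u)}\qquad\text{and}\qquad2^{\lambda(u)}\le\sqrt m.$$

Fix $j\in[\ell..2\ell-1]$, so that $2^j\le m^{1/4}$. There is a $z$ with $d^z_{t_j}\ge m/(16\cdot2^j)$. If $t_j=0$, take $z=m$. Otherwise, $P_{t_j}$ has fewer than $4\cdot2^j$ members. Then $d=\max_zd^z_{t_j}$ satisfies $4\cdot2^j(2d+1)\ge m+1$, which implies the bound.

Split the iterations $t_j,\ldots,T-1$ into maximal intervals of constant level. There are at most $4\ell+2k+1\le3\log n$ of them. Apply (2) to each interval, with $D=2^\lambda$ for its level $\lambda$. Since $d_T^z=0$, adding the inequalities gives
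$$\frac m{16\cdot2^j}\le\frac{50m}\theta\sum_{u=t_j}^{T-1}N_u2^{-\lambda(u)}+36\sqrt m\log^2n.$$
The left side is at least $m^{3/4}/16$. As $m\ge\log^9n$, the last term is at most half of it. Hence
$$\sum_{u=t_j}^{T-1}N_u2^{j-\lambda(u)}\ge\frac\theta{1600}.$$
The iterations in $U$ contribute at most
$$B\,2^{-2\ell}\le4\theta\,m^{-1/4}\log^2n\le\frac\theta{3200}.$$
All other iterations in the sum have level at least $j$. Therefore
$$\sum_{u\in I\setminus U,\ \lambda(u)\ge j}N_u2^{j-\lambda(u)}\ge\frac\theta{3200}.$$
Add these inequalities over the $\ell$ values of $j$. Each $N_u$ receives a total coefficient of at most $\sum_{j\le\lambda(u)}2^{j-\lambda(u)}\le2$. This proves (8). ∎

### B.3 Proof of Corollary 3

Every instance in $\mathcal H$ has $\theta\log m=n$. Repeating the schedule of Theorem 6 until it succeeds gives expected runtime $O(n)$.

We have $|\mathcal H|=(\frac12-o(1))\log\log n$. The rectangles $[0,n/r]\times(r/4,r]$ are disjoint, so any $k$ instances of $\mathcal H$ have hypervolume at least $\frac34kn$. Let $B=cn|\mathcal H|/3$. By Theorem 2, a deterministic strategy solves at most $\frac49|\mathcal H|$ instances within $B$ evaluations with probability greater than $n^{-2}$.

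On a uniformly random instance, its runtime is thus at most $B$ with probability at most $\frac49+n^{-2}\le\frac12$. By averaging, the same holds for a randomized strategy, and hence for that strategy on some fixed instance. ∎

### B.4 Proof of Theorem 5

Here $m=\theta=n$. We may assume $N_{\max}\ge n+1$, since otherwise the front is never covered. Truncate the algorithm after $n\log^3n$ evaluations and assume the conclusions of Lemma 4. If the front is not covered by then, we are done. Otherwise, consider a run up to the time at which it covers the front.

Let $J=\lceil4\log\log n\rceil$, and let $T_0$ be the number of its iterations with $N_u<4\cdot2^J$. Split these into at most $J+T_0/\lfloor n/800\rfloor$ intervals, each with constant $N_u$ and at most $n/800$ iterations. For each of them, let $D=N_u/4$. The later iterations form one more interval, for which we let $D=2^J$.

Every interval has $W/D\le n/200$ and $D\le2\log^4n$. By (3), an interval that starts with $d^m_s\ge\sqrt n$ ends with
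$$d^m_t\ge\tfrac34d^m_s-24\log^5n\ge\tfrac12d^m_s.$$
As $d_0^m\ge n/4$, at least $\frac12\log n-2$ intervals are needed. Hence $T_0\ge n\log(n)/1700$.

(a) We have $T_0\le\sum_{i=0}^{J-1}\lceil\tau/(4\cdot2^i)\rceil\le\tau/2+J$, so $\tau\ge n\log(n)/1000$. Reaching size $n+1$ requires at least $\log n-2$ complete phases, each of cost at least $\tau$.

(b) By the same argument, the complete phases of the successful run have total cost $F=\Omega(n\log^2n)$. Consider the moment at which the last of them was chosen. Let $F_j$ be the cost of the phases executed so far by the run with $\tau=2^j$. By the selection rule, $F_j$ plus the cost of the next phase of that run is at least $F$.

For $\Omega(\log n)$ values of $j$, the first phase costs less than $F$, so these runs have already started. The next phase of such a run costs at most $2^j$ plus its population size. We have $2^j\le F_j$, and this population size is at most $2F_j$. Hence $F_j\ge F/4$, and the total cost is $\Omega(F\log n)$.

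(c) The $T_0$ iterations lie in complete phases, so $F\ge4T_0=\Omega(n\log n)$. The first phase of run $j$ costs $O(2^j\log n)$, which is again less than $F$ for $\Omega(\log n)$ values of $j$. The argument for (b) applies. ∎

## C Upper Bounds

Throughout this section, let $\rho=m/(15\theta)$.

### C.1 Proof of Lemma 9

No value is lost, by Lemma 1(b). Call it a *success* if a parent of value $v$ has an offspring of value $v'$. It suffices to show that a success occurs with probability at least $\frac12$. By (1), a mutation of such a parent is a success with probability at least $\rho$. It keeps the value $v$ with probability at least $1-m/\theta$.

**One iteration.** Let $X$, $Y$, and $X'$ count the individuals of value $v$ in $P_u$, $R_u$, and $P_{u+1}$. Let $\sigma=\frac12-4m/N\in[\frac14,\frac12]$. There are $Z\le8m$ marked individuals, so the fraction of unmarked individuals that survive is $(N-Z)/(2N-Z)\ge\sigma$. At least one individual of value $v$ is marked. Given $R_u$ and the marks, (T3) thus shows for $\eta\in[0,1)$ that
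$$E[(1-\eta)^{X'}]\le(1-\eta)(1-\sigma\eta)^{Y-1}\le e^{-\eta/2}(1-\sigma\eta)^Y.$$

Let $\chi$ indicate that iteration $u$ has no success, and let $\beta=\rho+(1-m/\theta)\sigma\eta$. Given $P_u$, the expectation of $\chi\cdot(1-\sigma\eta)^{Y-X}$ is at most $(1-\beta)^X$ under fair selection and at most $(1-\beta X/N)^N$ under uniform selection. Both are at most $e^{-\beta X}$. Therefore, conditional on the past,
$$E[\chi\cdot(1-\eta)^{X'}]\le e^{-\eta/2}\exp\bigl(-(\rho+(2-m/\theta)\sigma\eta)X\bigr).\tag{9}$$

Let $\eta^*=N/(1000\theta)$. From $N^2\le1024\,\theta m$ and $m\le\theta$, we get $\eta^*\le0.032$ and
$$\eta^*\Bigl(\eta^*+\frac m{2\theta}+\frac{8m}N\Bigr)\le(0.002+0.016+0.008)\frac m\theta\le\frac\rho2.$$
Let $\eta\le\eta^*$ and $\eta'=\min\{\eta^*,\eta+\rho/2\}$. Since $(2-m/\theta)\sigma\ge1-\frac m{2\theta}-\frac{8m}N$, we have
$$\rho+(2-m/\theta)\sigma\eta\ge\eta+\frac\rho2+(\eta^*)^2\ge\eta'+(\eta')^2\ge-\ln(1-\eta').$$
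So (9) implies
$$E[\chi\cdot(1-\eta)^{X'}]\le e^{-\eta/2}(1-\eta')^X.\tag{10}$$

**All $\kappa$ iterations.** Let $\eta_k=\min\{\eta^*,k\rho/2\}$. Apply (10) to the last iteration with $\eta=\eta_0=0$, to the one before it with $\eta=\eta_1$, and so on. The probability of no success is then at most $\exp(-\frac12\sum_{k<\kappa}\eta_k)$.

We have $\eta_k=\eta^*$ once $k\ge2\eta^*/\rho$, and $2\eta^*/\rho=0.03N/m\le31\theta/N$. This excludes at most $31\theta/N+1\le63\theta/N$ indices. Hence $\sum_{k<\kappa}\eta_k\ge1437\eta^*\theta/N=1.437$, and $e^{-1.437/2}<\frac12$. ∎

### C.2 Proof of Lemma 8

We take $C$ sufficiently large. Whenever we apply (T2), trials after the goal has been reached count as successes.

**The extreme values.** Let $\delta$ be the distance from the largest value to $m$. It never increases, by Lemma 1(c). By (1), it decreases in each iteration with probability at least $\delta/(15\theta)$. After phase 2, its expectation is thus at most $m\exp(-C\log(m)/60)\le1/m$. The same argument applies to the value $0$. From now on, we assume that both extreme values are present.

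**Long empty intervals.** Let $[v..v']$ be the $j$-th empty interval, with length at least two. Then $v\le m/2$ or $v'\ge m/2$. For one of its ends, at least $m/2$ blocks therefore lead into the interval. By (1), the $j$-th empty interval is shorter in $R_t$ than in $P_t$ with probability at least $\rho/2$. By Lemma 1(c), its length in $P_{t+1}$ is at most the maximum of its length in $R_t$ and $8m/N_{t+1}$.

We show inductively that all lengths are at most $8m/2^i$ after phase $i$, as long as $2^i\le m/\log m$. This is trivial for $i\le3$. For larger $i$, an interval starts the phase with length at most $16m/2^i$. It needs at most $9m/2^i$ successful iterations to reach the bound, and it then stays within it. The phase has at least $C\theta/2^i$ iterations. By (T2), the failure probability is at most
$$\exp\Bigl(-\frac{Cm}{240\cdot2^i}\Bigr)\le m^{-3}.$$
We take a union bound over all intervals and phases. With probability $1-O(1/m)$, all lengths are at most $16\log m$ after the last of these phases. They stay within this bound by Lemma 1(c).

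**The last missing values.** In phases $i_0,\ldots,i_1$, no value is lost. We have $\lceil1500\theta/2^i\rceil+1\le1600\theta/2^i$ for these phases. Hence phase $i$ contains at least $\lfloor w_i/(1600\theta)\rfloor\ge w_i/(3200\theta)$ disjoint stretches of iterations to which Lemma 9 applies. In total, there are at least $C\log(m)/3200$ such stretches.

Each stretch shortens a given empty interval of length at least two with probability at least $\frac12$. By (T2), this interval ends with length one with probability at least $1-m^{-2}$. A union bound over the $m$ intervals completes the proof. ∎

### C.3 Proof of Theorem 6

For a single instance, let $L=i_1=i_0$, so that $2^{i_1}<32m\le32\sqrt{\theta m}$. Let $w_2=w_L=C\theta\log m$, and let $w_i=C\theta$ otherwise. Lemma 8 applies, and the cost is $O(\theta\log m)$.

Now suppose $m^2\le\theta$ for all instances. For each of them, let $i_1=i_0+\lfloor\frac12\log m\rfloor$. Then $2^{i_1}\le32m^{3/2}\le32\sqrt{\theta m}$ and $i_1\le2\log m$. Let $L$ be the largest of these numbers $i_1$.

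Let $\vartheta(y)$ be the largest time scale among the instances with $\log m\ge y$, and let it be zero if there are none. This function is non-increasing, and $\int_0^\infty\vartheta(y)\,dy=\mathrm{HV}(\mathcal I)$. Set
$$w_2=C\cdot\mathrm{HV}(\mathcal I)\qquad\text{and}\qquad w_i=2C\vartheta(i/2)\quad\text{for }i\in[3..L].$$
For each instance, $w_2\ge C\theta\log m$, and $w_i\ge2C\theta$ for $i\in[3..i_1]$. Moreover, $[i_0..i_1]$ has at least $\frac12\log m$ elements. Hence Lemma 8 applies.

The cost is $O(\mathrm{HV}(\mathcal I))$ because $\sum_{i\ge1}\vartheta(i/2)\le2\,\mathrm{HV}(\mathcal I)$ and $2^L\le32\max\theta\le32\,\mathrm{HV}(\mathcal I)$. ∎

### C.4 Proof of Theorem 7

Consider the round with $b=K\theta\log m$. We show that Lemma 8 applies whenever $K$ is at least a sufficiently large constant $K_0$. Let
$$\xi=\log(\theta/m)\ge0\qquad\text{and}\qquad i_1=i_0+\bigl\lfloor\tfrac12\min\{\xi,\log m\}\bigr\rfloor.$$
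Then $i_1\le2\log m$ and $2^{i_1}\le32\sqrt{\theta m}=32\theta\,2^{-\xi/2}$.

We have $\log b\le(\log K+\xi+2)\log m$ and $(\xi+2)2^{-\xi/2}\le3$. Therefore
$$\frac b{\log b}\ge\frac{K\theta}{\log K+\xi+2}\ge\frac K{\log K+3}\,\theta\,2^{-\xi/2}\ge2^{i_1},$$
and so $i_1\le L$.

The first two budget conditions hold because $w_2\ge b$ and $w_i\ge b/(2\log m)=K\theta/2$ for $i\le i_1$. For the third, we distinguish two cases.

- If $\xi\ge\log m$, then $[i_0..i_1]$ has at least $\frac12\log m$ elements. Their budgets sum to at least $b/4$.
- If $\xi<\log m$, then it has $\lfloor\xi/2\rfloor+1\ge(\xi+1)/3$ elements. From $\log b\ge\log m$ we get $L\le\log(K\theta)$, and hence $L+1-i_0\le\log K+\xi\le(\xi+1)\log K$. The terms $b/(L+1-i)$ alone thus sum to at least $b/(3\log K)$.

In both cases the sum is at least $C\theta\log m$ for all $K\ge K_0$.

Consequently, each round with $b\ge K_0\theta\log m$ fails with probability $O(1/m)$, independently of the others. Round $b$ costs $O(b\log\log b)$ evaluations. The rounds up to and including the first one with $b\ge K_0\theta\log m$ therefore cost $O(\theta\log m\cdot\log\log n)$ in total. This proves the bound with probability $1-O(1/m)$.

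Finally, $b\log\log b$ grows by a factor of at most three per round, while the probability of needing each further round falls by a factor of $O(1/m)$. The bound thus also holds in expectation. ∎
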